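# Tight Revenue Guarantees under Market Shrinkage and Market Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows the valuations in a population of bidders, but each bidder attends the seller's combinatorial auction only with probability $p$. Balcan, Prasad, and Sandholm (NeurIPS 2022) showed, under substitutes-type assumptions, that a truthful auction can keep a certain fraction of the population's optimal welfare $W$ as revenue. Their fraction is at most of order $p^2k^{-k}$, where $k$ is the number of winners. We determine the best possible guarantee. Let $L=\ln(16+(1-p)k)$. For arbitrary combinatorial valuations, one anonymous truthful auction earns at least $pW/(L-p\ln\ln L+O(1))$, using no samples and no knowledge of $p$. In the worst case no anonymous truthful auction does better, apart from the additive constant in the denominator. When attendance may be arbitrarily correlated, the optimal guarantee is $pW/(L\pm O(1))$, and an auction that does not know the distribution attains it. Both auctions are built from a single winner determination in polynomial additional time.

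## 1 Introduction

A firm in a declining market often knows its former customers well. What it does not know is which of them will return. A broadcaster losing subscribers and a landlord losing tenants both have to set their terms before they see who is left. When the goods are sold in combinations, the departure of a few buyers can change both the best allocation and the competition that supports prices.

Balcan, Prasad, and Sandholm [2] modeled this situation as a combinatorial auction. A seller has $m$ indivisible items and knows the valuations of a population $S$ of $n$ bidders, of whom an unknown random subset $S_0$ takes part. They proved the first revenue guarantee for this model. They also asked for tight bounds, and for auctions that work when the participation probability, or the whole distribution of $S_0$, is unknown.

This paper answers these questions. Beyond the unavoidable factor $p$, the seller loses a factor equal, to first order, to the natural logarithm of the *expected number of winners who leave*.

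### 1.1 Summary of the contributions

Let $W(S)$ be the welfare of an efficient allocation for $S$, and let $k\le\min\{m,n\}$ be its number of winners. Each bidder participates with probability $p$. Throughout,

$$q=1-p,\qquad L=\ln(16+qk).$$

The constant 16 serves only to make $\ln\ln L$ positive.

Section 2 sets up the model and recalls the main theorem of [2], which guarantees a fraction $\Omega(p^2/\bar k^{\,1+\log_{1/\gamma}(4/p)})$ of $W(S)$ for instance parameters $\bar k\ge k$ and $\gamma<1$. We show that the expression inside $\Omega$ never exceeds $p^2k^{-k}$.

Section 3 shows how much revenue must be lost. A theorem covering every auction class admitted in [2] cannot avoid exponential decay, so we design the auction directly. We then prove an upper bound on the revenue of all anonymous truthful auctions.

Our main theorem meets that upper bound.

**Theorem 1.1.** *Let $S$ be any population with combinatorial valuations. Given an efficient allocation with $k$ winners, one can construct in polynomial time an anonymous, incentive-compatible, individually rational auction $M^*$ with the following property. For every $p\in(0,1]$, if bidders participate independently with probability $p$, then*

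$$\mathbb E[\mathsf{Rev}_{M^*}(S_0)]\ \ge\ \frac{p\,W(S)}{\min\{\,2+\ln(1+qk),\ \ L-p\ln\ln L+13\,\}}.$$

*Conversely, whenever $L-p\ln\ln L>19$, there is a population of $k$ unit-demand bidders on which every anonymous, incentive-compatible, individually rational auction earns at most $pW(S)/(L-p\ln\ln L-19)$ in expectation.*

The guarantee needs neither welfare submodularity nor winner monotonicity, and it has no additive error or failure probability. With $k=100$ and $p=0.9$, it preserves more than 20% of $W(S)$, whereas the expression in [2] is below $10^{-200}$. If a bounded number of winners is expected to leave, it preserves a constant fraction of $pW(S)$ however large the market is.

Section 4 proves the guarantee. It also treats correlated participation. A second auction earns $pW(S)/(L+4)$ under *every* distribution in which each bidder attends with probability at least $p$, without knowing $p$ or the distribution. The denominator cannot be lowered below $L-3$. Thus independence is worth exactly the term $p\ln\ln L$, up to a constant.

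Section 5 explains how to compute the auctions. It also improves the guarantee of the learning algorithm of [2], for the auction classes used there, to $pW(S)/(2+\ln k)-\varepsilon$.

### 1.2 Related work

**Shrinking markets** The model and the benchmark come from [2], and we know of no later improvement of its main theorem. Dobzinski and Uziely [4] study the revenue lost when one buyer leaves a Bayesian single-item auction.

**Revenue in combinatorial auctions** Logarithmic approximations of welfare by revenue are known for envy-free pricing [7] and for item pricing with unlimited supply [1]. Micali and Valiant [10] give a prior-free truthful auction whose revenue is a logarithmic fraction of the welfare of all bidders but the strongest. It adds a random charge to the Vickrey–Clarke–Groves (VCG) payments. Feldman, Gravin, and Lucier [5] obtain a logarithmic fraction of welfare under full information. They bundle the items, find equilibrium prices for the bundles, and raise all prices by a common amount.

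We borrow both devices, together with the assignment-market prices of Shapley and Shubik [14]. These ideas lead quickly to a guarantee of order $p/\log k$ (Theorem 5.1), which we regard as the baseline to beat. Our contributions beyond it are the dependence on $qk$ in place of $k$, the second-order term, the treatment of unknown correlation, and the matching impossibility results.

**Anonymous auctions** Pricing each bidder from the other bids is a standard way to obtain truthfulness [6, 13]. The closest work is that of Tzamos and Wilkens [15]. They show that the optimal anonymous digital-goods auction offers each bidder the best price for her posterior distribution given the other bids. They also show that anonymity costs a factor $\Theta(n)$ for general priors, $\Theta(\log n)$ for regular priors, and nothing for point masses. The fee in $M^*$ applies their posterior pricing principle, after a reduction from combinatorial valuations to one dimension. Jin et al. [9] prove a $\Theta(\log k)$ gap between anonymous pricing and the optimal $k$-unit auction.

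## 2 Problem formulation

**Combinatorial auctions** We identify $S$ with $[n]=\{1,\dots,n\}$. Bidder $i$ has a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and her utility is value minus payment. Different bidders may have the same valuation, and items may remain unsold. For $T\subseteq S$, let $W(T)$ be the largest welfare of an allocation to $T$. We assume $W(S)>0$. We write $\mathsf{Rev}_M(T)$ for the expected total payment in auction $M$ when the bidders in $T$ bid truthfully.

Our auctions are incentive compatible in dominant strategies and individually rational for every outcome of their coin flips. This holds for all valuations, including those outside $S$. Our impossibility results need the two properties only in expectation over the coin flips.

We also use $\lambda$-auctions [8]. Given bids $b_i$ and a function $\lambda$ on allocations, a $\lambda$-auction chooses an allocation $\alpha^*$ maximizing $\sum_ib_i(\alpha)+\lambda(\alpha)$. It charges bidder $i$

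$$\max_\alpha\Big(\sum_{j\ne i}b_j(\alpha)+\lambda(\alpha)\Big)-\Big(\sum_{j\ne i}b_j(\alpha^*)+\lambda(\alpha^*)\Big).$$

As in [2], $\lambda$ may take the value $-\infty$.

**Market uncertainty** The seller knows $v_1,\dots,v_n$ and commits to an auction before $S_0$ is drawn. The notation $S_0\sim_pS$ means that bidders participate independently with probability $p$. In that case we write $Q=S\setminus S_0$ for the absent bidders and $N_j=|Q\cap[j]|$. For every function $\psi$ and every $p<1$,

$$\mathbb E\sum_{j\notin Q}\psi(j,Q\cup\{j\})=\frac pq\,\mathbb E\sum_{j\in Q}\psi(j,Q),\tag{1}$$

because both sides equal $p\sum_j\mathbb E\,\psi(j,Q\cup\{j\})$.

**Anonymity** In [2], the seller knows only that the participants' valuations belong to $S$. A participant can therefore pose as an absent member. We capture this by requiring auctions to be *anonymous*: permuting the bids permutes the distribution of outcomes.

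One could instead let the seller verify which member each participant is. Then no private information remains, and the optimal worst-case fraction is simply $p$ (Proposition A.1). Our guarantees hold under both readings. Our upper bounds on revenue concern anonymous auctions.

**The earlier guarantee** Let $\omega(T)$ be the set of bidders who win in the efficient allocation for $T$ or for some $T\setminus\{i\}$. Define

$$\bar k=\max_T|\omega(T)|,\qquad \varphi(T)=\frac1n\sum_{i=1}^nW(T\setminus\{i\}),\qquad \gamma=\max_{T,\ i\in\omega(T)}\frac{\varphi(T\setminus\{i\})}{\varphi(T)}.$$

The main theorem of [2] assumes that $W$ is submodular, that winners remain winners when others leave, and that $\gamma<1$. It applies to a class $\mathcal M$ of auctions with two properties.

- The class is *rich*. For each $T$, some member earns $W(T)$ on $T$, and this revenue is determined by the winners in $T$ and in the sets $T\setminus\{i\}$.
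- The class is *$(d,h)$-delineable* [3]. It has $d$ real parameters, and on each market, revenue is linear in the parameters on every cell cut out by some $h$ hyperplanes.

The theorem states that one can learn, with high probability, a member of $\mathcal M$ with expected revenue $\Omega(p^2/\bar k^{\,1+\log_{1/\gamma}(4/p)})\,W(S)-\varepsilon$. Appendix A proves the following estimate.

**Proposition 2.1.** *Under these assumptions, $p^2/\bar k^{\,1+\log_{1/\gamma}(4/p)}\le p^2\,\bar k^{-\bar k}\le p^2k^{-k}$.*

## 3 Some revenue loss is unavoidable

We begin with an example showing that richness alone cannot prevent exponential loss. Take $k\ge2$ items and $k$ bidders. Bidder $j$ values a bundle at 1 if it contains item $j$, and at 0 otherwise. For $T\subseteq[k]$, the auction $M_T$ offers a bidder item $j\in T$ at price 1 exactly when the other bids are the valuations of $T\setminus\{j\}$. She buys if her bid for the item is at least 1.

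A bidder cannot influence her offer, so $M_T$ is truthful. It is also feasible: if two bidders are offered item $j$, both bids lie in $T\setminus\{j\}$, and neither bidder buys. Its revenue is $|T|$ when $S_0=T$ and zero otherwise. The class $\{M_T\}$ meets all the assumptions above. Here $W(T)=|T|$ and $\gamma=1-1/k$, and encoding $T$ by the signs of a vector in $\mathbb R^k$ makes the class $(k,k)$-delineable. Yet at $p=1/2$ each member earns at most $2^{-k}W(S)$.

We next bound the revenue of *all* anonymous auctions. In a *multi-unit population*, there are at least as many items as bidders, and bidder $j$ values every nonempty bundle at $w_j$, where $w_1\ge w_2\ge\dots>0$. These valuations are unit-demand, and $W(T)=\sum_{j\in T}w_j$. Individual rationality already limits revenue to $pW(S)$.

Fix an anonymous, incentive-compatible, individually rational auction. For $j\notin T$, let $P_j(T)$ be the expected payment of a bidder who bids $v_j$ when the other bids are those of $T$. The next lemma is the discrete form of Myerson's result that a posted price is optimal for one buyer [11].

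**Lemma 3.1.** *In a multi-unit population, for every $T\subsetneq S$ and all weights $a_j\ge0$,*

$$\sum_{j\notin T}a_jP_j(T)\le\max_{j\notin T}\ w_j\sum_{i\notin T,\ i\le j}a_i.$$

*Proof.* Renumber the members outside $T$ as $1,\dots,s$, keeping their order. Write $P_j=P_j(T)$, and let $x_j$ be the probability that the bid $v_j$ wins a nonempty bundle against $T$. Put $x_{s+1}=P_{s+1}=0$.

By anonymity, any of these members obtains $(x_j,P_j)$ by bidding $v_j$. Incentive compatibility gives $x_j\ge x_{j+1}$ when $w_j>w_{j+1}$, and equal values give equal outcomes. It also gives $P_j-P_{j+1}\le w_j(x_j-x_{j+1})$, which for $j=s$ is individual rationality. Hence

$$\sum_ja_jP_j=\sum_j(P_j-P_{j+1})\sum_{i\le j}a_i\le\sum_j(x_j-x_{j+1})\,w_j\sum_{i\le j}a_i.$$

The coefficients $x_j-x_{j+1}$ are nonnegative and sum to at most 1. ∎

With unit weights, Lemma 3.1 and (1) give

$$\mathbb E[\mathsf{Rev}(S_0)]\le\frac pq\,\mathbb E\Big[\max_{j\in Q}w_jN_j\Big],\tag{2}$$

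where an empty maximum is zero. A hard population should therefore make $q/w_j$ a curve that the counts $N_j$ almost never cross. Appendix B chooses such a curve and proves the following.

**Theorem 3.2.** *Suppose $p\in(0,1)$ and $L-p\ln\ln L>19$. There is a multi-unit population of $k$ bidders on which, for $S_0\sim_pS$, every anonymous, incentive-compatible, individually rational auction satisfies*

$$\mathbb E[\mathsf{Rev}(S_0)]\le\frac{pW(S)}{L-p\ln\ln L-19}.$$

## 4 Main guarantee on preserved revenue

Fix an efficient allocation, in which bidders $1,\dots,k$ receive bundles $B_1,\dots,B_k$. Our auctions sell only these bundles. An *assignment* gives each bidder at most one of them and uses each at most once.

The map $j\mapsto B_j$ is a maximum-weight matching between $S$ and the bundles. By linear programming duality and complementary slackness [14], there are utilities $u_i\ge0$ and prices $\pi_j\ge0$ such that

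$$u_i+\pi_j\ge v_i(B_j)\ \ (i\in S,\ j\le k),\qquad u_j+\pi_j=v_j(B_j)\ \ (j\le k),\qquad u_i=0\ \ (i>k).\tag{3}$$

Number the winners so that $u_1\ge\dots\ge u_k$. For $j>k$, put $B_j=\emptyset$ and $\pi_j=0$.

Call two valuations *twins* if they agree on $B_1,\dots,B_k$. By (3), $u_i=\max\{0,\max_{j\le k}(v_i(B_j)-\pi_j)\}$, so twins have equal utilities. Let $t_j$ be the average of $\pi_i$ over the twins $i\in S$ of $j$, including $j$ herself. Then

$$W(S)=\sum_{j\in S}t_j+\sum_{j\le k}u_j.\tag{4}$$

Given a list of bids $b$, the *score* of an assignment is the sum of $b_i(B_j)-\pi_j$ over its bidder–bundle pairs. Let $\Phi(b)$ be the largest score. A *labeling* of $b$ is an injection $\iota$ from the bidders to $S$ such that each $b_i$ is a twin of $v_{\iota(i)}$. A *fee rule* $\mu$ specifies a distribution $\mu_A$ on $[0,\infty)$ for each $A\subseteq S$.

---

**Mechanism $M_\mu$**

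(1) If $b$ has a labeling, draw one, $\iota$, uniformly at random and set $X_i=B_{\iota(i)}$. Otherwise, put the bids in random order and compute an assignment $(X_i)$ of largest score.

(2) For each bidder $i$, do the following with fresh randomness. If $b_{-i}$ has a labeling, draw one uniformly, let $A$ be the set of members of $S$ it leaves unused, and draw a fee $r_i\sim\mu_A$. Otherwise set $r_i=0$.

(3) Let $g_i=\Phi(b)-\Phi(b_{-i})$. If $g_i\ge r_i$, bidder $i$ receives $X_i$ and pays $b_i(X_i)-g_i+r_i$. Otherwise she receives nothing and pays nothing.

---

The set $A$ lists the members that bidder $i$ might be, given the other bids. When few winners have left, it contains few winners, and the fee can be well targeted.

**Lemma 4.1.** *$M_\mu$ is anonymous. For every outcome of its coin flips, it is feasible, incentive compatible, and individually rational.*

*Proof.* Anonymity and feasibility are immediate. Step (1) always selects an assignment of largest score. Indeed, if $\iota$ is a labeling, then by (3) bidder $i$ contributes at most $u_{\iota(i)}$ to any score, and contributes exactly this amount with the bundle $B_{\iota(i)}$.

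Fix the coin flips and $b_{-i}$, which fixes $r_i$. Let $v$ be the true valuation of bidder $i$. If she is served after bidding $b_i$, her utility is

$$\big[\Phi(b)-b_i(X_i)+v(X_i)\big]-\Phi(b_{-i})-r_i.$$

The bracket is the score of the selected assignment under the bids $(v,b_{-i})$. So no bid gives her more than $\max\{0,\Phi(v,b_{-i})-\Phi(b_{-i})-r_i\}$, and bidding $v$ gives her exactly this amount. ∎

The next lemma reduces the combinatorial market to a one-dimensional pricing problem. Define

$$\psi(j,A)=\mathbb E_{r\sim\mu_A}\big[(t_j+r)\,\mathbf 1\{r\le u_j\}\big].$$

**Lemma 4.2.** *Let $\tau$ be uniform among the permutations of $S$ that map every member to a twin. For every $T\subseteq S$,*

$$\mathsf{Rev}_{M_\mu}(T)=\mathbb E_\tau\sum_{j\in\tau(T)}\psi\big(j,\ (S\setminus\tau(T))\cup\{j\}\big).$$

*Proof.* The truthful bids of any subset of $S$ have a labeling, and a uniform labeling is distributed as the restriction of $\tau$ to that subset. By the proof of Lemma 4.1, the largest score of the subset is the sum of its members' utilities. Hence $g_i=u_i$ for all $i\in T$.

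Bidder $i$ therefore pays $(\pi_{\iota(i)}+r_i)\mathbf 1\{r_i\le u_i\}$. The label $\iota(i)$ is uniform among her twins and independent of $r_i$. So her expected payment is $\mathbb E_\tau\,\psi(i,S\setminus\tau(T\setminus\{i\}))$. Since $\psi(i,\cdot)=\psi(\tau(i),\cdot)$, summing over $i\in T$ and substituting $j=\tau(i)$ proves the claim. ∎

We now choose the fee. Let

$$F(A)=\max_{r\ge0}\sum_{j\in A:\ u_j\ge r}(t_j+r).$$

For nonempty $A$, the maximum is attained at some $r\in\{u_j:j\in A\}$. **The auction $M^*$** is $M_\mu$ with $\mu_A$ concentrated on such a maximizer, and with fee zero for $A=\emptyset$. It does not depend on $p$.

If $p=1$, then Lemma 4.2 and (4) show that $M^*$ earns all of $W(S)$. Now let $S_0\sim_pS$ with $p<1$. The set $\tau(S_0)$ has the same distribution as $S_0$, so Lemma 4.2 and (1) give

$$\mathbb E[\mathsf{Rev}_{M^*}(S_0)]=pR,\qquad\text{where } R=\mathbb E[F(Q)]/q.\tag{5}$$

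It remains to bound $W(S)$ in terms of $R$.

**Lemma 4.3.** *The following inequalities hold.*

*(a) $\sum_{j\in S}t_j\le R$.*

*(b) $ju_j\le R$ for every $j\le k$.*

*(c) $\sum_{j\le J}u_j\le R\,(1+\ln(1+qJ))$ for every $J\le k$.*

*Proof.* The fees $0$ and $u_j$ show that

$$F(Q)\ge\sum_{i\in Q}t_i\qquad\text{and}\qquad F(Q)\ge u_jN_j\quad(j\le k).\tag{6}$$

Taking expectations gives (a) and (b).

For (c), the $i$th smallest element $j$ of $Q\cap[J]$ has $N_j=i$, so $u_j\le F(Q)/i$. Summing gives $F(Q)\ge\sum_{j\in Q\cap[J]}u_j/(1+\ln N_J)$. The function $x\mapsto1/(1+\ln x)$ is convex and decreasing on $[1,\infty)$, and $\mathbb E[N_J\mid j\in Q]\le1+qJ$. By Jensen's inequality,

$$qR\ge\sum_{j\le J}qu_j\,\mathbb E\Big[\frac1{1+\ln N_J}\,\Big|\,j\in Q\Big]\ge\frac{q\sum_{j\le J}u_j}{1+\ln(1+qJ)}.\qquad∎$$

This lemma gives the leading term. The second-order term comes from rare markets in which unusually many high-utility winners are absent, so we need a lower bound on the probability of such markets.

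**Lemma 4.4.** *For integers $1\le z\le j$, we have $\Pr(N_j\ge z)\ge\exp(-2z^2/(qj))$.*

*Proof.* Choose $z$ disjoint subsets of $[j]$, each of size $\lfloor j/z\rfloor\ge j/(2z)$. Put $y=qj/(2z)$. Each subset meets $Q$ with probability at least $1-e^{-y}\ge y/(1+y)\ge e^{-1/y}$. These events are independent, so all of them occur with probability at least $e^{-z/y}$. ∎

**Theorem 4.5.** *For every $p\in(0,1]$ and $S_0\sim_pS$,*

$$\mathbb E[\mathsf{Rev}_{M^*}(S_0)]\ge\frac{pW(S)}{\min\{2+\ln(1+qk),\ L-p\ln\ln L+13\}}.$$

*Proof.* We may assume $p<1$. By (4) and Lemma 4.3(a, c),

$$W(S)\le R\,(2+\ln(1+qk)).\tag{7}$$

With (5), this proves the first bound.

For the second bound, rescale money so that $R=1$, and put $\xi=(\ln L)/32$. Since $\ln32<4$, it suffices to prove

$$W(S)\le L-p\ln\xi+9.\tag{8}$$

If $\xi<1$, this follows from (7). So assume $\xi\ge1$, and let $J=\lceil\xi/q\rceil$. Then $qJ\le\xi+1\le2\xi$. Since $qk=e^L-16$ and $L=e^{32\xi}$, we have $J<k$.

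Let $s$ maximize $ju_j$ over $J<j\le k$, and let $\beta=su_s$. By Lemma 4.3(b), $\beta\le1$. Also,

$$\sum_{J<j\le k}u_j\le\beta\ln(k/J)\le\beta\,(L-\ln\xi).\tag{9}$$

*Case 1: $\beta\le1-L^{-1/2}$.* The right side of (9) is at most $L-\sqrt L$. By (4) and Lemma 4.3(a, c),

$$W(S)\le L+2+\ln(2+\xi)-\sqrt L.$$

Since $\sqrt L=e^{16\xi}\ge\ln(2+\xi)+\ln\xi$, this implies (8).

*Case 2: $\beta>1-L^{-1/2}$.* Here the single fee $u_s$ accounts for almost all of $R$. We show that this forces the first $J$ utilities to be small.

By (6), the random variable $\Delta=F(Q)-u_sN_s$ is nonnegative. Its mean is $q(1-\beta)<qL^{-1/2}$. Fix $j$ with $1/q<j\le J$, and put

$$z_j=\min\big\{j,\ \lceil\sqrt{\xi qj}\,\rceil\big\}.$$

Since $\xi qj\ge1$, we have $z_j\le2\sqrt{\xi qj}$. Lemma 4.4 gives $\Pr(N_j\ge z_j)\ge e^{-8\xi}=L^{-1/4}$, and therefore

$$\mathbb E[\Delta\mid N_j\ge z_j]\le qL^{-1/4}.$$

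On the other hand, (6) gives $\Delta\ge(u_j-u_s)N_j-u_s(N_s-N_j)$. The increment $N_s-N_j$ is independent of $N_j$ and has mean at most $qs$. Using $u_j\ge u_s$ and $su_s\le1$, we get

$$\mathbb E[\Delta\mid N_j\ge z_j]\ge(u_j-u_s)z_j-q.$$

The two estimates yield

$$u_j\le u_s+(1+L^{-1/4})\,\frac q{z_j}.\tag{10}$$

If $j>\xi$, then $j\ge\sqrt{\xi qj}$. So in all cases $1/z_j\le\mathbf 1\{j\le\xi\}/j+1/\sqrt{\xi qj}$, and

$$\sum_{1/q<j\le J}\frac q{z_j}\le q(1+\ln\xi)+2\sqrt{qJ/\xi}\le q\ln\xi+4.$$

We also have $Ju_s\le1$ and $L^{1/4}=e^{8\xi}\ge\ln\xi+4$. Summing (10) therefore gives

$$\sum_{1/q<j\le J}u_j\le q\ln\xi+6.$$

Finally, Lemma 4.3 gives $\sum_jt_j\le1$ and $\sum_{j\le1/q}u_j\le1+\ln2\le2$. Adding these bounds to (9),

$$W(S)\le1+2+(q\ln\xi+6)+(L-\ln\xi)=L-p\ln\xi+9.\qquad∎$$

### 4.1 Applications

Efficiency was used only to ensure that $j\mapsto B_j$ is a maximum-weight matching of weight $W(S)$. We may instead start from *any* $k\le n$ disjoint bundles and match them optimally to $S$. All our guarantees then hold with $W(S)$ replaced by the weight of that matching.

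**Limits on the number of winners** Suppose at most $n_0$ bidders may win, and let $W'$ be the best welfare under this limit. Start from the bundles of an allocation attaining $W'$. The resulting auction never has more than $n_0$ winners, and it earns at least $pW'/(2+\ln(1+qn_0))$. This strengthens Theorem 4.4 of [2].

**Bundling constraints** Suppose allocations must respect one of several partitions of the items, each with at most $m_0$ parts. Reassigning or withholding whole bundles preserves this property. So the same guarantee holds with $m_0$ in place of $n_0$, and with $W'$ the best welfare under the constraint.

### 4.2 Unknown and correlated distributions over submarkets

The fee in $M^*$ treats all members of $A$ as equally likely, which is justified only under independence. For general distributions we use a random fee.

Given $A$, let $a_1$ and $a_2$ be the smallest and second smallest elements of $A\cap[k]$. A missing element is set to $k+1$, and $u_{k+1}=0$. Put

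- weight $1$ on the fee $0$,
- weight $1$ on the fee $u_{a_1}$, and
- weight $1/i$ on the fee $u_i$, for each $i$ with $a_2\le i\le k$.

Normalize these weights to obtain $\mu_A$, and call the resulting auction $M^\circ$. It depends only on $S$.

**Theorem 4.6.** *Let $p\in(0,1]$, and let $S_0$ have any distribution with $\Pr(j\in S_0)\ge p$ for all $j$. Then*

$$\mathbb E[\mathsf{Rev}_{M^\circ}(S_0)]\ge\frac{pW(S)}{3+\ln(1+2qk)}\ge\frac{pW(S)}{L+4}.$$

*Proof.* In this proof let $Q=S\setminus\tau(S_0)$, with $\tau$ as in Lemma 4.2 and independent of $S_0$. Each member lies in $Q$ with probability at most $q$. The expected revenue is $\mathbb E\sum_{j\notin Q}\psi(j,Q\cup\{j\})$.

Let $a$ be the smallest element of $Q\cap[k]$, or $k+1$ if there is none. Define

$$Z=2+\sum_{i=a}^k\frac1i,\qquad y_j=t_j+\sum_{i=j}^k\frac{u_i}i.$$

By (4), $\sum_{j\in S}y_j=W(S)$.

Fix $j\notin Q$ and let $A=Q\cup\{j\}$. Then $a_2\ge a$, so the weights defining $\mu_A$ total at most $Z$. There are three cases.

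- If $j<a$, then $a_1=j$ and $a_2=a$. Hence $Z\psi(j,A)\ge t_j+u_j+\sum_{i=a}^ku_i/i$.
- If $a<j\le k$, then $a_2\le j$. The fees $0,u_j,\dots,u_k$ give $Z\psi(j,A)\ge y_j$.
- If $j>k$, the fee $0$ gives $Z\psi(j,A)\ge t_j=y_j$.

Every $j<a$ lies outside $Q$, and $\sum_{j<a}u_j=\sum_{j<a}\sum_{i=j}^{a-1}u_i/i$. So the bounds in the first case add up to $\sum_{j<a}y_j$. By Jensen's inequality,

$$\mathbb E[\mathsf{Rev}_{M^\circ}(S_0)]\ge\sum_jy_j\,\mathbb E\Big[\frac{\mathbf 1\{j\notin Q\}}Z\Big]\ge\sum_j\frac{p\,y_j}{\mathbb E[Z\mid j\notin Q]}.$$

For $i\le k$, a union bound gives

$$\Pr(a\le i\mid j\notin Q)\le\min\{1,iq/p\}\le\min\{1,2iq\}.$$

The last step holds because either $p\ge1/2$ or $2iq>1$. Therefore

$$\mathbb E[Z\mid j\notin Q]\le2+\sum_{i\le k}\min\{1/i,2q\}\le2+\int_0^k\min\{1/x,2q\}\,dx\le3+\ln(1+2qk).\qquad∎$$

In the worst case, knowing the distribution would improve only the additive constant. Appendix C proves this.

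**Theorem 4.7.** *Suppose $p\in(0,1)$ and $L>3$. There are a multi-unit population of at most $k$ bidders and a distribution with $\Pr(j\in S_0)=p$ for all $j$ on which every anonymous, incentive-compatible, individually rational auction earns at most $pW(S)/(L-3)$ in expectation.*

## 5 How to compute the auction

We can now finish the proof of the main theorem.

*Proof of Theorem 1.1.* Given the efficient allocation, query the $nk$ values $v_i(B_j)$ and solve one assignment problem to obtain $u$ and $\pi$. These data determine the twin classes, the numbers $t_j$, and hence $M^*$.

To run the auction, ask each participant for her values for the $k$ bundles. Labelings are found and sampled separately within each twin class. Each fee is the best of at most $n$ candidates, and each value of $\Phi$ is one maximum-weight matching. All of this takes polynomial time.

Lemma 4.1 gives the incentive properties, Theorem 4.5 gives the guarantee, and Theorem 3.2 gives the converse. ∎

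The same procedure computes $M^\circ$. If exact winner determination is too expensive, Section 4.1 lets us start from any allocation of welfare at least $\rho W(S)$. The guarantees are then multiplied by $\rho$, with $k$ the number of winners in that allocation. The approximation algorithm need not be truthful, because it runs before bids are collected.

A seller may prefer to stay within one of the classes studied in [2]. For $r\ge0$ and $\eta\in(0,1)$, let $M_{r,\eta}$ be the $\lambda$-auction with

$$\lambda(\alpha)=-(1-\eta)\Pi(\alpha),\qquad \Pi(\alpha)=\sum_{j:\ \alpha\text{ sells }B_j}(\pi_j+r)$$

on assignments, and with $\lambda=-\infty$ on all other allocations. This is the uniform price increase of [5], implemented through reserve prices. The discount $\eta$ removes any dependence on tie-breaking.

**Theorem 5.1.** *There is $r\in\{0,u_1,\dots,u_k\}$ such that, for every $\eta\in(0,1)$ and every distribution with $\Pr(j\in S_0)\ge p$ for all $j$,*

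$$\mathbb E[\mathsf{Rev}_{M_{r,\eta}}(S_0)]\ge(1-\eta)\,\frac{pW(S)}{2+\ln k}.$$

*Proof.* Choose $r$ from the stated set to maximize $G=\sum_{j\le k:\,u_j\ge r}(\pi_j+r)$. Then $\sum_j\pi_j\le G$ and $ju_j\le G$ for all $j\le k$. Hence $W(S)\le(2+\ln k)G$.

Fix $S_0$, and let $V(\alpha)$ be the welfare of an assignment $\alpha$. Let $\alpha_0$ give $B_j$ to each $j\in S_0\cap[k]$ with $u_j\ge r$. By (3), bidder $i$ contributes at most $\max\{0,u_i-r\}$ to $V-\Pi$, so $\alpha_0$ maximizes $V-\Pi$. The auction chooses a maximizer $\alpha^*$ of $V-(1-\eta)\Pi$. Adding the two optimality inequalities gives $\Pi(\alpha^*)\ge\Pi(\alpha_0)$.

In the payment formula for the winner of $B_j$, take $\alpha$ to be $\alpha^*$ with $B_j$ withheld. This shows that she pays at least $(1-\eta)(\pi_j+r)$. So revenue is at least $(1-\eta)\Pi(\alpha_0)$, and $\mathbb E\,\Pi(\alpha_0)\ge pG$. ∎

The learning step of [2], based on [3], applies to any $(d,h)$-delineable class with revenues scaled to $[0,1]$. It maximizes empirical revenue over $O(\varepsilon^{-2}d\log(dh)\log(1/\delta))$ simulated markets. With probability at least $1-\delta$, the resulting auction has expected revenue within $\varepsilon$ of the supremum over the class.

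By Theorem 5.1, that same algorithm earns at least $pW(S)/(2+\ln k)-\varepsilon$ whenever the class contains the auctions $M_{r,\eta}$. This covers $\lambda$-auctions and affine maximizers, the two examples of rich classes given in [2], for arbitrary combinatorial valuations.

## 6 Conclusions and future research

For anonymous truthful auctions, the worst-case ratio of $pW(S)$ to optimal revenue is $L-p\ln\ln L\pm O(1)$ under independent participation. Under arbitrary correlation it is $L\pm O(1)$. Both estimates are uniform in $p$ and $k$, and both are attained without knowing $p$. Up to the additive constants, general combinatorial markets are no harder than markets for identical items.

Several questions remain. Our constants are not optimized, and the exact ratio for small $qk$ is open. Our auctions are optimal in the worst case, and it would be useful to approximate the best anonymous auction for each given population. The revenue analysis, like the model, assumes that the population's valuations are known exactly, so approximate knowledge is a natural next step. Finally, we have not allowed a bidder's value to depend on what others receive. Exponential loss is unavoidable there in general [2], but limited dependence might admit guarantees like ours.

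## A Omitted results from Section 2

*Proof of Proposition 2.1.* The claim is trivial for $\bar k=1$, so assume $\bar k\ge2$. The function $\varphi$ is nonnegative, and it is submodular as an average of submodular functions. Choose $T$ with $|\omega(T)|=\bar k$. Removing the elements of $\omega(T)$ one at a time and applying submodularity gives

$$\sum_{i\in\omega(T)}\big(\varphi(T)-\varphi(T\setminus\{i\})\big)\le\varphi(T)-\varphi(T\setminus\omega(T))\le\varphi(T).$$

Some term on the left is at most $\varphi(T)/\bar k$, so $\gamma\ge1-1/\bar k$. Then $\ln(1/\gamma)\le1/(\bar k-1)$, and $\log_{1/\gamma}(4/p)\ge(\bar k-1)\ln4\ge\bar k-1$. Finally, $\bar k\ge k$ because $\omega(S)$ contains the winners for $S$. ∎

**Proposition A.1.** *Suppose the seller can verify identities. Then the supremum of expected revenue over $\lambda$-auctions is $\mathbb E[W(S_0)]$, and no individually rational auction earns more. For $S_0\sim_pS$ this is at least $pW(S)$, with equality for multi-unit populations.*

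*Proof.* For $\eta\in(0,1)$, take $\lambda(\alpha)=-(1-\eta)\sum_{i\in S}v_i(\alpha)$. Under truthful bids, the auction maximizes

$$\eta\sum_{i\in S_0}v_i(\alpha)-(1-\eta)\sum_{i\notin S_0}v_i(\alpha),$$

so its allocation $\alpha^*$ is efficient for $S_0$. Withholding the bundle of bidder $i$ raises $\lambda$ by $(1-\eta)v_i(\alpha^*)$, so she pays at least that much. Revenue is thus at least $(1-\eta)W(S_0)$. Individual rationality bounds revenue by $W(S_0)$.

Restricting the efficient allocation for $S$ to $S_0$ shows that $\mathbb E[W(S_0)]\ge pW(S)$. Equality holds when $W$ is additive. ∎

## B Omitted proof from Section 3

*Proof of Theorem 3.2.* Let $\ell=\ln L>1$, and define

$$f(x)=x+1+3\ell^{1/3}(x+\ell)^{2/3},\qquad w_j=\frac q{\min\{j,\ f(qj)\}}\quad(j=1,\dots,k).$$

These values are decreasing. We show that revenue is at most $p(1+6/L)$ and that $W(S)\ge L-p\ln\ell-13$.

*Revenue.* Write $z^+=\max\{z,0\}$. Since $N_j\le j$,

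$$\max_{j\in Q}\frac{w_jN_j}q\le1+\sum_{j\le k}\mathbf 1\{j\in Q\}\,\frac{(N_j-f(qj))^+}{f(qj)}.\tag{11}$$

Fix $j$, and put

$$x=qj,\qquad\theta=\Big(\frac\ell{x+\ell}\Big)^{1/3}\le1,\qquad y=\ell^{2/3}(x+\ell)^{1/3}.$$

Then $\theta(f(x)-x-1)=3y$ and $x\theta^2\le y$. Given $j\in Q$, we have $N_j=1+N_{j-1}$, and $N_{j-1}$ is independent of this event. Moreover,

$$\mathbb E\,e^{\theta N_{j-1}}\le e^{x(e^\theta-1)}\le e^{x\theta+x\theta^2}.$$

Using $z^+\le e^{\theta z}/\theta$, the expectation of the $j$th summand in (11) is at most

$$\frac q{\theta f(x)}\exp\big(\theta(1+x-f(x))+x\theta^2\big)\le\frac{q\,e^{-2y}}{\theta f(x)}\le q\,e^{-\ell}e^{-x^{1/3}}.$$

The last step uses $\theta f(x)\ge3y\ge1$, together with $y\ge\ell$ and $y\ge x^{1/3}$. The sum over $j$ is at most $e^{-\ell}\int_0^\infty e^{-x^{1/3}}dx=6/L$. By (2), expected revenue is at most $p(1+6/L)$.

*Welfare.* The hypothesis gives $L>19$. Hence $qk=e^L-16\ge2\ell$ and $\ln(qk)\ge L-0.1$. Use $w_j\ge q/j$ for $j\le\lfloor\ell\rfloor$, and $w_j\ge q/f(qj)$ for larger $j$. Since $f$ is increasing and $q(\lfloor\ell\rfloor+1)\le2\ell$,

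$$W(S)\ge q\ln\ell+\int_{2\ell}^{qk}\frac{dx}{f(x)}.$$

For $x\ge2\ell$ we have $f(x)\le x+5\ell^{1/3}x^{2/3}$, so $1/f(x)\ge1/x-5\ell^{1/3}x^{-4/3}$. The subtracted term has integral at most $15\cdot2^{-1/3}<12$. Thus

$$W(S)\ge q\ln\ell+\ln\frac{qk}{2\ell}-12\ge L-p\ln\ell-13.$$

It follows that $W(S)/(1+6/L)\ge L-p\ln\ell-19$. Together with the revenue bound, this proves the theorem. ∎

## C Omitted proof from Section 4

The construction uses truncated Poisson participation. As in Myerson's Poisson games [12], the other participants then reveal almost nothing about a bidder's own type.

*Proof of Theorem 4.7.* Since $L>3$, we have $qk>4$. Put $s=\lceil1/q\rceil$, so that $s\le2/q\le k$. Let $K\ge1$ be the largest integer with $sK(K+1)/2\le k$. For $c=1,\dots,K$, create a group of $n_c=cs$ bidders, each with value

$$w^{(c)}=\frac2{s\,c(c+3)}.$$

There are at most $k$ bidders. The maximality of $K$ gives $(K+1)(K+2)>2k/s\ge qk$, so $(K+4)^2\ge qk+16$. Hence

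$$W(S)=\sum_{c\le K}\frac2{c+3}\ge2\ln\frac{K+4}4\ge L-\ln16\ge L-3.$$

It remains to give a distribution under which expected revenue is at most $p$.

Independently for each group, draw a count $Y_c\in\{0,\dots,n_c\}$ with $\Pr(Y_c=y)$ proportional to $\theta_c^y/y!$. A uniformly random set of $Y_c$ members of the group participates. The mean of $Y_c$ is continuous in $\theta_c>0$, with limits $0$ and $n_c$. So we may choose $\theta_c$ with $\mathbb EY_c=pn_c$, and then every bidder participates with probability exactly $p$.

For $1\le y\le n_c$ we have $y\Pr(Y_c=y)=\theta_c\Pr(Y_c=y-1)$. Thus, for every function $\phi$,

$$\mathbb E[Y_c\,\phi(Y_c-1)]=\theta_c\,\mathbb E[\phi(Y_c)\mathbf 1\{Y_c<n_c\}].\tag{12}$$

Taking $\phi(y)=n_c-y$ and applying Jensen's inequality gives

$$\theta_c\,qn_c=\mathbb E[Y_c(n_c+1-Y_c)]\le pn_c(qn_c+1).$$

So $\theta_c\le p(n_c+1/q)\le ps(c+1)$, and consequently

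$$w^{(c)}\sum_{c'\le c}\theta_{c'}\le p\qquad\text{for every }c.\tag{13}$$

By anonymity, the expected payment of a bidder from group $c$ depends only on the vector $y$ of group counts among the other participants. Call it $P^{(c)}(y)$, and let $e_c$ be the $c$th unit vector. By (12) and the independence of the groups,

$$\mathbb E[\mathsf{Rev}(S_0)]=\sum_c\mathbb E\big[Y_c\,P^{(c)}(Y-e_c)\big]=\mathbb E\sum_{c:\ Y_c<n_c}\theta_c\,P^{(c)}(Y).$$

If everyone participates, the last sum is empty. Otherwise, apply Lemma 3.1 with $T=S_0$. Put weight $\theta_c$ on one absent member of each group that has one, and weight zero on all other absent members. By (13), the sum is at most $p$. Expected revenue is therefore at most $p\le pW(S)/(L-3)$. ∎
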